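# Optimal Differential Privacy for SQL Queries from Max-Frequency Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

FLEX, the system of Johnson, Near and Song, adds noise to a SQL join count using only two inputs: the exact answer and the maximum frequency of each join column. Later work reduces the noise by reading more of the data. We ask how little noise the two original inputs allow.

We answer this question for every connected equijoin, up to a factor depending only on the number of joins. For a histogram with $d$ bins and maximum frequencies $f$, the optimal error per bin on large tables is $\Theta(B(f+K)/\epsilon)$. Here $K=\min\{d,\ln(1/\delta)\}/\epsilon$, and $B$ is computed from minimum spanning arborescences of the query. One efficient mechanism attains the optimum for all $f$ at once.

We also find the optimum for mechanisms that see the join columns in full. In both settings, $j$ one-to-one joins cost $\Theta(K^j/\epsilon)$, although $O(1/\epsilon)$ is possible with access to whole rows. Finally, we show that FLEX as published is not $(\epsilon,\delta)$-differentially private on histograms with many bins.

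## 1. Introduction

A privacy layer is easiest to deploy when it leaves the database and the analyst's query alone. FLEX [1] was designed this way. The database answers the original query, and FLEX adds noise calibrated to *elastic sensitivity*, a bound computed from one stored number per join column.

Elastic sensitivity can be far larger than local sensitivity, and several tighter measures are now known [3, 4, 5]. They obtain their accuracy from additional computation on the data. They therefore do not tell us how much of FLEX's noise is caused by its formula and how much is forced by its design.

This paper separates the two. We treat the design as a restriction on what a mechanism may see, and we determine the best accuracy under that restriction.

**Contributions.** We prove four results.

1. We define *taut sensitivity* $B(f)$ and show that it is, up to constants, the best sensitivity bound that maximum frequencies imply (Theorem 1). It is never larger than elastic sensitivity, and it can be polynomially smaller under every join plan.

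2. We show that the optimal error per bin, given the answer and the frequencies $f$, is
$$\Theta\!\left(\frac1\epsilon\,B\!\left(f+\frac{\min\{d,\ln(1/\delta)\}}{\epsilon}\right)\right).$$
One mechanism achieves this for every $f$ (Theorem 3). The lower bound holds even for biased mechanisms tuned to a single $f$ (Theorem 5).

3. We find the optimal error when the join columns are fully visible, for each content of those columns in which enough rows join exactly once (Theorem 6). No finite summary computed before the query is known improves on it (Corollary 1).

4. We show that, for small $\delta$, the privacy theorem of FLEX fails once $d\ge 64\ln(2/\delta)$ (Theorem 4). Our mechanism avoids this failure.

Section 2 describes the classes of mechanisms we study. Section 3 develops taut sensitivity, and Section 4 presents the mechanism. Section 5 proves the lower bounds, and Section 6 discusses related work.

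## 2. Requirements on What a Mechanism Sees

A *view* is a function of the database. A mechanism *uses* a view if its output distribution depends on the database only through that view. It may also depend on the query, the table sizes and the privacy parameters. We consider two views.

- **Metric view.** The exact answer and the maximum frequency of each join column.
- **Key view.** The exact answer and the entire contents of the join columns.

The key view determines degree sequences, frequencies of composite keys, and every other statistic of the join columns.

### 2.1 Existing Mechanisms

**FLEX.** FLEX [1] uses the metric view. Dong and Yi [4] show that elastic sensitivity can exceed even global sensitivity. We know of no earlier lower bound specific to mechanisms with this view.

**Residual sensitivity.** Residual sensitivity [3, 4], computed on the unfiltered join, uses the key view. For one count, $\delta=0$ and constant $\epsilon$, Dong and Yi prove that every private mechanism has comparable error on some nearby database. In that regime $K$ is a constant, so its effect is hidden.

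**Truncation.** PINQ [6], PrivateSQL [7] and R2T [8] limit the contribution of rows before counting. They change the query that is evaluated, so they use neither view. Section 5.4 measures what this gains.

## 3. Taut Sensitivity

### 3.1 Motivation

Elastic sensitivity follows the effect of a changed row along the equalities of one join plan. A cyclic query offers several routes, and the best route depends on where the change occurs. Taut sensitivity chooses a route separately for each starting point. A min-max theorem then shows that little more can be gained.

### 3.2 Background

**Databases.** We use bounded differential privacy, as in [1]. Tables are nonempty and have public sizes. Rows are indexed, and duplicates are allowed. The distance between two databases is the number of rows in which they differ, and *neighbors* are at distance one. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if
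$$\Pr[M(x)\in E]\le e^\epsilon\Pr[M(y)\in E]+\delta$$
for all neighbors $x,y$ and all events $E$.

**Queries.** A query has $m\ge2$ *atoms*, each an occurrence of a table, and $j=m-1$ joins. Atom $i$ refers to table $T_i$. Let $\mu$ be the largest number of atoms that share a table, so $\mu=1$ means there are no self joins. The join condition is a conjunction of column equalities that connects all atoms.

A column that appears in an equality is a *key column*. Keys come from one infinite domain. The equalities partition the pairs (atom, key column of its table) into classes called *variables*. A *match* assigns a row to each atom so that all equalities hold.

The table $T_1$ also has a non-key *label* column with values in $\{0,\dots,d\}$. The answer $q(x)\in\mathbb Z^d$ counts, for each $i=1,\dots,d$, the matches whose first row has label $i$. Label $0$ marks rows that are filtered out or lie outside the requested bins. Thus $d=1$ is a count with a `WHERE` clause. Our upper bounds hold unchanged for any other way of filtering and grouping the matches.

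The *error* of $M$ on $x$ is $\frac1d\,\mathbb E\|M(x)-q(x)\|_1$.

**Metrics and load.** The vector $\mathsf{mf}(x)$ lists, for each table $T$ and key column $a$, the largest multiplicity of a value in that column. For such a vector $f$, we write $f+k$ for the result of adding $k$ to every entry.

The *load* $\rho(x)$ is the largest number of matches that use a single row. Neighbors satisfy
$$\|q(x)-q(y)\|_1\le\rho(x)+\rho(y).\tag{1}$$
Let $\rho_k(x)$ be the largest load of a database within distance $k$ of $x$.

A key is *fresh* if its value occurs nowhere else. Since the query is connected, a row whose keys are all fresh lies in at most one match, the one that assigns it to every atom.

**Parameters.** We assume $0<\epsilon\le1$ and $0\le\delta\le1/e$, and we set
$$\tau=\min\{d,\ln(1/\delta)\},\qquad K=\tau/\epsilon\ge1.$$
Constants in $O$, $\Omega$ and $\Theta$ depend only on $m$ unless stated otherwise.

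### 3.3 Definition of Taut Sensitivity

Form a directed multigraph on the atoms. Whenever a variable contains $(i,a')$ and $(l,a)$ with $i\ne l$, add an arc $i\to l$ of weight $f(T_l,a)$. This weight bounds the number of choices for the row of $l$ once the row of $i$ is fixed. An *$r$-arborescence* is a spanning tree whose arcs point away from $r$.

**Definition 1 (Taut sensitivity).** Let $B_r(f)$ be the minimum, over $r$-arborescences, of the product of the arc weights. The taut sensitivity is $B(f)=\max_r B_r(f)$.

Edmonds' algorithm [9] computes $B$ in time polynomial in the size of the query. Each product has $j$ factors, so
$$B(f+k)\le B(f+k')\le (k'/k)^j\,B(f+k)\qquad\text{for }0<k\le k'.\tag{2}$$

**Relation to elastic sensitivity.** At distance $k$, the recursion of [1] gives each table stability $\hat S=1$ and frequencies $\mathsf{mf}_k=f+k$. For a join $R=R_1\bowtie_{a=b}R_2$ and a column $c$ of $R_1$, it gives
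$$\mathsf{mf}_k(c,R)=\mathsf{mf}_k(c,R_1)\,\mathsf{mf}_k(b,R_2),$$
$$\hat S(R)\ge\max\{\mathsf{mf}_k(a,R_1)\hat S(R_2),\ \mathsf{mf}_k(b,R_2)\hat S(R_1)\}.$$
Columns of $R_2$ are symmetric. The second line is an equality when there are no self joins. Elastic sensitivity is $\hat S$ for a count and $2\hat S$ for a histogram.

The equalities used by a plan form a spanning tree of the atoms. Let $W(r)$ be the product of the weights when this tree is directed away from $r$. By induction on the plan, $\mathsf{mf}_k(c,R)=(f(T_r,c)+k)\,W(r)$ for each column $c$ of atom $r$, and $\hat S(R)\ge\max_rW(r)$. Hence $\hat S(R)\ge B(f+k)$.

### 3.4 Example: Directed Triangles

The running example of [1] joins three copies of an edge table in a cycle. Let $f_{\rm out}$ and $f_{\rm in}$ be the largest out-degree and in-degree. Arcs going one way around the cycle have weight $f_{\rm out}$, and arcs going the other way have weight $f_{\rm in}$. Therefore
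$$B(f)=\min\{f_{\rm out},f_{\rm in}\}^2.$$
The tree of any plan is a path. Its two ends give $W=f_{\rm out}^2$ and $W=f_{\rm in}^2$, so every plan has elastic sensitivity at least $\max\{f_{\rm out},f_{\rm in}\}^2$.

### 3.5 Taut Sensitivity Is a Tight Bound on Load

We need one lemma. An arc *enters* a set if its head is inside the set and its tail is outside.

**Lemma 1 (Fulkerson [10]).** *Suppose the arcs of a digraph have nonnegative integer lengths, and a shortest $r$-arborescence has total length $N$. Then there are nonempty vertex sets $U_1,\dots,U_N$, avoiding $r$ and possibly repeated, such that an arc of length $\ell$ enters at most $\ell$ of them. The sets can be chosen so that any two are disjoint or nested.*

The last sentence follows by the usual uncrossing. Replacing two overlapping, non-nested sets by their union and intersection preserves the other conditions and increases $\sum_p|U_p|^2$.

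**Theorem 1.** *Every database satisfies $\rho(x)\le\mu B(\mathsf{mf}(x))$. Conversely, if every entry of $f$ is at least $\mu$, there is a database $G$ with at most $mB(f)$ rows such that*
$$\mathsf{mf}(G)\le f\qquad\text{and}\qquad\rho(G)\ge(2\mu)^{-j}B(f).$$
*If $\mu=1$ and the entries of $f$ are powers of two, then $\rho(G)=B(f)$.*

*Proof.* **Upper bound.** A row can serve as at most $\mu$ atoms. Fix it as atom $r$, and choose the other rows along an optimal $r$-arborescence. This gives at most $B_r(\mathsf{mf}(x))$ matches.

**Construction.** Choose $r$ with $B_r(f)=B(f)$. Give an arc of weight $w$ the length $\lfloor\log_2(w/\mu)\rfloor$ and apply Lemma 1. Then
$$(2\mu)^{-j}B(f)\le2^N\le B(f),$$
and $2^N=B(f)$ in the last case of the theorem.

Let $\xi\in\{0,1\}^N$. For an atom $i$, let $\xi|_i$ consist of the bits $\xi_p$ with $i\in U_p$. For a variable $v$, let $\xi|_v$ consist of the bits $\xi_p$ such that $U_p$ contains every atom of $v$.

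For each atom $i$ and each possible value of $\xi|_i$, add one row to $T_i$. Its column $a$ holds the pair $(v,\xi|_v)$, where $v$ is the variable of $(i,a)$. This is well defined because $\xi|_i$ determines $\xi|_v$. In total we add at most $m2^N$ rows.

**Load.** Each $\xi$ defines a match. These matches are distinct because every $U_p$ is nonempty. They all use the single row added for $r$, so $\rho(G)\ge2^N$.

**Frequencies.** Fix an atom $l$ and a column $a$, with variable $v$. Among the rows added for $l$, each value of $a$ occurs $2^n$ times, where $n$ counts the sets $U_p$ that contain $l$ but miss some atom of $v$.

These sets all contain $l$, so they form a chain. If $n>0$, take an atom $i$ of $v$ that the largest of them misses. The arc $i\to l$ for column $a$ enters all $n$ sets, so $2^n\le f(T_l,a)/\mu$. This inequality also holds when $n=0$. Summing over the at most $\mu$ atoms of each table gives $\mathsf{mf}(G)\le f$. ∎

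## 4. TAUT: A Mechanism for Both Views

Our mechanism combines smooth sensitivity [2] with a random noise scale [11, 12]. One random factor is shared by all bins. It hides the scale even from an observer who sees many noisy bins.

### 4.1 Proof of Correctness

**Definition 2 (TAUT mechanism).** On database $x$:

1. Set $\beta=1/(8K)$.
2. For the metric view, let $S(x)=\mu\max_{k}e^{-\beta k}B(\mathsf{mf}(x)+k)$. For the key view, let $S(x)=\max_{k}e^{-\beta k}\rho_k(x)$. Both maxima are over integers $k\ge0$.
3. Draw $Z$ with density $2\tau e^{-4\tau|z|}$. Independently draw a vector $L$ of $d$ independent standard Laplace variables.
4. Release $q(x)+\dfrac{8S(x)}{\epsilon}\,e^{Z}L$.

We will use the identity $\mathbb E\,e^{tZ}=16\tau^2/(16\tau^2-t^2)$ for $|t|<4\tau$.

**Theorem 2.** *Both versions of TAUT are $(\epsilon,\delta)$-differentially private.*

*Proof.* Let $x,y$ be neighbors. In both versions $S$ is positive and $S\ge\rho$, using Theorem 1 for the metric view. Also $S(y)\le e^\beta S(x)$, because $\mathsf{mf}(y)\le\mathsf{mf}(x)+1$ and $\rho_k(y)\le\rho_{k+1}(x)$. The same holds with $x$ and $y$ exchanged. By (1), $\|q(x)-q(y)\|_1\le3S(x)$.

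First replace $q(x)$ by $q(y)$, keeping $S(x)$. This translates the normalized noise $e^ZL$ by a vector of $\ell_1$ norm at most $3\epsilon/8$.

**Case $\tau=\ln(1/\delta)$.** The event $Z<-1/4$ has probability $\delta/2$. Conditioned on any other value of $Z$, the translation changes the log-density by at most $3e^{1/4}\epsilon/8<\epsilon/2$.

**Case $\tau=d$.** The density of $e^ZL$ at $u$ is $2^{-d}\varphi(\|u\|_1)$, where
$$\varphi(t)=\mathbb E\big[e^{-dZ}\exp(-te^{-Z})\big].$$
As a mixture of decreasing exponentials, $\varphi$ is decreasing and log-convex. So $\ln\varphi$ is Lipschitz with constant
$$\frac{-\varphi'(0)}{\varphi(0)}=\frac{16d^2-d^2}{16d^2-(d+1)^2}\le\frac54 .$$
The translation changes the log-density by at most $15\epsilon/32<\epsilon/2$.

Next replace $S(x)$ by $S(y)$. This shifts $Z$ by at most $\beta$, which changes probabilities by a factor of at most $e^{4\tau\beta}=e^{\epsilon/2}$. Combining the two replacements proves the claim. ∎

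### 4.2 Utility

The load obeys an analogue of (2).

**Lemma 2.** *For an integer $k\ge m$ and any $k'\ge k$, we have $\rho_{k'}(x)\le(mk'/k)^j\rho_k(x)$.*

*Proof.* Take $y$ within distance $k'$ of $x$, with a row $t$ that lies in $\rho_{k'}(x)$ matches. Let $C$ be the set of changed rows other than $t$. If $|C|\le k-1$, then $y$ is within distance $k$ and we are done.

Otherwise keep a uniformly random set of $k-1$ changes in $C$ and undo the rest. The resulting database is within distance $k$ of $x$. A match through $t$ uses at most $j$ rows of $C$, so it survives with probability at least $((k-j)/k')^j$. Finally, $k-j\ge k/m$. ∎

**Theorem 3.** *TAUT is unbiased. Its error on $x$ is $O(B(\mathsf{mf}(x)+K)/\epsilon)$ for the metric view and $O(\rho_{K+m}(x)/\epsilon)$ for the key view.*

*Proof.* The noise is symmetric, and the error is $(8S/\epsilon)\,\mathbb Ee^Z\le9S/\epsilon$. Put $\gamma_k=\max\{1,k/K\}$. By (2), $B(f+k)\le\gamma_k^jB(f+K)$. Lemma 2, applied at $\lfloor K+m\rfloor$, gives $\rho_k\le(m\gamma_k)^j\rho_{K+m}$. Both claims follow because $e^{-\beta k}\gamma_k^j\le(3j)^j$. ∎

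### 4.3 Calculating $S$

For the metric view, $B(f+k+1)\le e^{j/(k+1)}B(f+k)$. The maximum in Definition 2 is therefore attained at some $k\le8jK$. Computing it takes $O(m^2K)$ calls to Edmonds' algorithm, with an absolute constant, and no access to the database.

### 4.4 FLEX on Histograms

FLEX sets $\beta_F=\epsilon/(2\ln(2/\delta))$. It lets $S$ be the maximum, over $k$ up to the database size, of $e^{-\beta_Fk}$ times the elastic sensitivity at distance $k$. It then adds independent Laplace noise of scale $2S/\epsilon$ to each bin.

This value of $\beta_F$ is the one that Nissim et al. [2] give for one-dimensional outputs. Theorem 2 of [1] also applies it to histograms.

**Theorem 4.** *Let $0<\delta\le\min\{\epsilon^2,10^{-7}\}$ and $d\ge64\ln(2/\delta)$. FLEX is not $(\epsilon,\delta)$-differentially private for a $d$-bin histogram over one join of two sufficiently large tables.*

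*Proof.* Let all keys of $x$ be fresh. Obtain $y$ by copying one key within the first table. Both answers are zero, and the elastic sensitivities are $2(1+k)$ and $2(2+k)$. Since $\beta_F<\ln2$, on large tables the noise scales are $\sigma$ and $e^{\beta_F}\sigma$ for some $\sigma>0$.

On $y$, the output has $\ell_1$ norm $e^{\beta_F}\sigma\Gamma$, where $\Gamma$ has the Gamma$(d,1)$ distribution. The log-likelihood ratio of $y$ to $x$ at this output is
$$(e^{\beta_F}-1)\Gamma-d\beta_F\ \ge\ \beta_F(\Gamma-d).$$
Put $t=4\ln(2/\delta)$. On the event $\Gamma\ge d+t$, the log-likelihood ratio is at least $2\epsilon$. Privacy would therefore require
$$\delta\ge(1-e^{-\epsilon})\Pr[\Gamma\ge d+t]\ge\tfrac12\sqrt\delta\,\Pr[\Gamma\ge d+t].$$
For $0\le u\le d$, the density of $\Gamma$ at $d+u$ is
$$\frac{d^de^{-d}}{d!}\,(1+u/d)^{d-1}e^{-u}\ \ge\ \frac{e^{-u^2/(2d)}}{2e\sqrt d}.$$
Integrating over $u\in[t,t+\sqrt d]$ gives
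$$\Pr[\Gamma\ge d+t]\ge \frac{e^{-t^2/d}}{2e^2}\ge\frac{(\delta/2)^{1/4}}{2e^2}.$$
Hence $\delta\ge\delta^{3/4}/36$, so $\delta\ge36^{-4}>10^{-7}$, a contradiction. ∎

For $\epsilon=0.7$ and $\delta=10^{-8}$, the parameters of the example in [1], 1224 bins suffice. As $d\to\infty$, the law of large numbers distinguishes $x$ from $y$ with probability tending to one.

## 5. Evaluation Against All Mechanisms

We now show that Theorem 3 cannot be improved. Throughout this section we assume $\delta\le\min\{\epsilon^2,\delta_0\}$, where $\delta_0>0$ depends only on $m$. This includes $\delta=0$.

### 5.1 Distance Between Views

Call two values of a view *adjacent* if they arise from neighboring databases, and measure distance by shortest paths. A path may switch at no cost between two distant databases that have the same view. These free switches are the source of our lower bounds.

Fix a private mechanism that uses the view. If $P$ and $Q$ are within distance $h$, iterating the privacy inequality gives
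$$\Pr\nolimits_Q[E]\ge e^{-\epsilon h}\Pr\nolimits_P[E]-\sqrt\delta.\tag{3}$$
Here we used $\delta\sum_{l\ge1}e^{-\epsilon l}\le\delta/\epsilon\le\sqrt\delta$.

**Lemma 3.** *Let $A\ge0$ depend only on $m$. Suppose there are views $P_z,Q_z$, for $z\in\{0,1\}^d$, such that:*

1. *the answer in $P_z$ is $v_0+\lambda z$, for some fixed $v_0$ and $\lambda>0$;*
2. *$P_z$ and $Q_z$ are within distance $h=K/64+A$;*
3. *$Q_z$ and $Q_{z'}$ are within distance $2/\epsilon$ whenever $z$ and $z'$ differ in one bit.*

*Then the mechanism has error $\Omega(\lambda)$ at some $P_z$.*

*Proof.* Round each output coordinate to the nearer of its two possible answers, obtaining a guess $\hat z$. Each wrong bit contributes at least $\lambda/2$ to the $\ell_1$ error. It suffices to show that, for uniform $z$, the guess made at $P_z$ has $\Omega(d)$ wrong bits in expectation.

**Case $\tau<64(A+3)$.** Here $\epsilon h\le2A+3$. Put $\theta=e^{-4A-8}$ and take $\delta_0\le\theta^2/4$.

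Let $z,z'$ differ only in bit $i$, and let $\alpha=\Pr_{P_z}[\hat z_i=z_i]$. The views $P_z$ and $P_{z'}$ are within distance $2h+2/\epsilon$. By (3), their probabilities of error on bit $i$ sum to at least
$$1-\alpha+\theta\alpha-\sqrt\delta\ge\theta/2.$$
So each bit is wrong with probability at least $\theta/4$ on average.

**Case $\tau\ge64(A+3)$.** Put $b=\lfloor\tau/2\rfloor$, so that $2^b\sqrt\delta\le1$. Choose a block of $b$ coordinates and fix the bits outside it. Let $E_z$ be the event that $\hat z$ differs from $z$ in at most $b/100$ positions of the block. Let $p$ be the average of $\Pr_{P_z}[E_z]$ over the $2^b$ choices of $z$.

Each output belongs to at most $\sum_{l\le b/100}\binom bl\le e^{b/16}$ of the events $E_z$. Write $|z-z'|$ for Hamming distance. For every $z'$, inequality (3) gives
$$e^{b/16}\ \ge\ \sum_z\Pr\nolimits_{Q_{z'}}[E_z]\ \ge\ e^{-\epsilon h}\sum_ze^{-2|z-z'|}\Pr\nolimits_{P_z}[E_z]-1 .$$
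Averaging over $z'$ turns the last sum into $(1+e^{-2})^bp$, which is at least $e^{b/8}p$. Therefore $p\le2e^{\epsilon h-b/16}$. The exponent is at most $A+\frac1{16}-\frac{\tau}{64}<-2$, so $p<1/2$.

The block thus has at least $b/200$ wrong bits in expectation. Summing over $\lfloor d/b\rfloor\ge d/(2b)$ disjoint blocks gives $d/400$. ∎

### 5.2 Optimality for the Metric View

**Theorem 5.** *Let $f$ be any vector of positive integers. Suppose every table has at least $C(\|f\|_\infty+d\,B(f+K)^2)$ rows, where $C$ depends only on $m$. Every $(\epsilon,\delta)$-differentially private mechanism that uses the metric view has error $\Omega(B(f+K)/\epsilon)$ on some database with $\mathsf{mf}(x)=f$.*

*Proof.* Let $k=m+\lfloor K/(64m)\rfloor$ and $g=f+k$. By (2), $B(g)=\Theta(B(f+K))$.

Theorem 1 gives a database $G$ with $\mathsf{mf}(G)\le g$ and a row $t$ that lies in $w=\Theta(B(g))$ matches. The total number $H$ of matches in $G$ is at most $(mB(g))^2$. Put $\lambda=\lfloor2/\epsilon\rfloor w$.

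We assemble databases from pieces with disjoint sets of key values. Since the query is connected, the answers of the pieces add. The metrics of the whole are the entrywise maxima over the pieces. There are four kinds of piece.

- **Anchor.** Each table has $\|f\|_\infty$ rows. Column $a$ of table $T$ holds a special value exactly $f(T,a)$ times and fresh values elsewhere. All labels are $0$.
- **Unit for bin $i$.** Each table has one row, all keys share one value, and the label is $i$. This piece contributes the unit vector $e_i$.
- **Padding.** A single row has fresh keys and, if it belongs to $T_1$, label $0$.
- **Switch for bin $i$.** When *on*, this is $G$ with all labels $i$, and it contributes $He_i$. When *off*, the row $t$ is replaced by padding, and it contributes $(H-w)e_i$.

Each database below needs at most $\|f\|_\infty+k+mB(g)+d(H+\lambda)$ rows per table. Since $1/\epsilon\le K\le B(f+K)$, the size assumption provides them. We fill the remaining rows with padding.

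Let $v_z=H\mathbf 1+\lambda z$, $P_z=(v_z,f)$ and $Q_z=(v_z,g)$. Condition 1 of Lemma 3 holds by definition.

**Condition 2.** Realize $P_z$ with the anchor and units. In each table, overwrite the keys of $k$ padding rows with the anchor's special values. The metrics become $g$. The answer is unchanged, because the enlarged anchor carries only label $0$. This takes at most $mk\le K/64+m^2$ changes.

**Condition 3.** Fix a bin $i$ and an integer vector $v\in[H,H+\lambda]^d$. Realize $(v,g)$ with the enlarged anchor, a switch for bin $i$ that is off, and units. Turning the switch on changes one row and yields the view $(v+we_i,g)$. These two views are therefore adjacent. A chain of $\lfloor2/\epsilon\rfloor$ such adjacencies changes bit $i$ of $z$ from $0$ to $1$.

Lemma 3 gives error $\Omega(\lambda)=\Omega(B(f+K)/\epsilon)$. ∎

Theorems 3 and 5 together give the formula in the introduction.

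The proof also justifies one feature of elastic sensitivity. Adding $k$ to a metric looks wasteful, since $k$ changes cannot make every key value $k$ rows more frequent. However, the metric view cannot distinguish a database with one frequent value from a database with many.

### 5.3 Optimality for the Key View

The *key pattern* $\pi$ of a database is the content of its key columns. It determines every $\rho_k$. The *weight* of a row of $T_1$ is the number of matches in which it is the first row.

Rows of weight one are common. When a table of trips is joined to its drivers and cities along foreign keys, every trip has weight one.

**Theorem 6.** *Let $\pi$ be a key pattern and let $R=\rho_{K+m}(\pi)$. Suppose at least $CdKR^2$ rows have weight one, where $C$ depends only on $m$. Every $(\epsilon,\delta)$-differentially private mechanism that uses the key view has error $\Omega(R/\epsilon)$ on some database with key pattern exactly $\pi$.*

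*Proof.* Let $k=m+1+\lfloor K/64\rfloor$ and $R'=\rho_{k+1}(\pi)$. By Lemma 2 and monotonicity, both $\rho_k(\pi)$ and $R'$ are $\Theta(R)$.

Also $\rho_k(\pi)\ge2$. To see this, put one common value in all keys of two rows of $T_1$ and of one row of every other table.

**A path of patterns.** Using at most $k$ changes, move from $\pi$ to a pattern $\pi^+$ in which some row $t$ lies in $\rho_k(\pi)$ matches. Then give $t$ fresh keys, obtaining $\pi^-$. This last step lowers the total number of matches by some $w$ with $\rho_k(\pi)-1\le w\le\rho_k(\pi)$. Hence $w=\Theta(R)$. Put $\lambda=\lfloor1/\epsilon\rfloor w$.

Call a row of $T_1$ *active* if its weight is not constant along the path. Each step destroys at most $R'$ matches and creates at most $R'$. So at most $2(k+1)R'$ rows are active. In every pattern on the path, their total weight is at most $H=2(k+1)R'^2$.

For large enough $C$, at least $d(H+\lambda)$ inactive rows have weight one. Call these rows *spare*.

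**Free relabeling.** Take any pattern on the path, any integer vector $v\in[H,H+\lambda]^d$, and any $i\in\{0,\dots,d\}$. We can obtain the answer $v$ while giving every active row the label $i$. The active rows contribute at most $H$ to one bin, spare rows supply the remainder of $v$, and all other rows receive label $0$.

Let $v_z=H\mathbf 1+\lambda z$, $P_z=(v_z,\pi)$ and $Q_z=(v_z,\pi^-)$. Again condition 1 of Lemma 3 holds by definition.

**Condition 2.** Realize $P_z$ with the active rows labeled $0$, and follow the path. The answer stays fixed, and we reach $Q_z$ in at most $k+1\le K/64+m+2$ steps.

**Condition 3.** Suppose $v$ and $v+we_i$ are integer vectors in $[H,H+\lambda]^d$. Realize $(v,\pi^-)$ with the active rows labeled $i$, and restore the keys of $t$. Only active rows change weight, and their total weight rises by $w$. The new view is $(v+we_i,\pi^+)$.

Realize this view again, now with the active rows labeled $0$, and return the keys of $t$ to their values in $\pi^-$. We arrive at $(v+we_i,\pi^-)$ after two steps in all. Repeating this $\lfloor1/\epsilon\rfloor$ times changes one bit of $z$ in at most $2/\epsilon$ steps.

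Lemma 3 gives error $\Omega(\lambda)=\Omega(R/\epsilon)$. ∎

Precomputed statistics might also depend on non-key columns. Suppose the analyst defines the label as $\phi(u)$, where $u$ is a non-key attribute with domain $\mathbb N$. Suppose a summary of the whole database is fixed before $\phi$ is known.

**Corollary 1.** *Let $\pi$ be as in Theorem 6. Let $\Sigma$ be any function of the database that takes finitely many values for the given table sizes. There is a $\phi$, nonzero at finitely many points, for which Theorem 6 holds even if the mechanism also sees $\Sigma(x)$.*

*Proof.* The proof of Theorem 6 uses finitely many key patterns. Let $n=|T_1|$, and fix all other non-key attributes. Given an $n$-element subset of $\mathbb N$, write it into column $u$ in increasing order. Color the subset by the list of values that $\Sigma$ takes on those patterns.

By Ramsey's theorem, there are $n(d+1)$ numbers all of whose $n$-element subsets have the same color. Split them into $n$ consecutive groups of size $d+1$. Let $\phi$ map each group onto $\{0,\dots,d\}$, and let it be zero elsewhere.

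Now restrict row $l$ to values from group $l$. Every labeling is still available, and $\Sigma$ depends only on the key pattern. The proof of Theorem 6 applies unchanged. ∎

### 5.4 Comparison with Truncation

Consider a key pattern $\pi$ made of many disjoint units, as defined in Section 5.2. All keys are unique within their columns, and every row of $T_1$ has weight one.

Putting a common value in all keys of $\lceil K/m\rceil$ rows of each table shows that $\rho_{K+m}(\pi)\ge(K/m)^j$. Theorem 1 gives $\rho_{K+m}(\pi)=O(K^j)$. By Theorems 3 and 6, the optimal error on this pattern, under either view, is
$$\Theta\!\left(\frac{\min\{d,\ln(1/\delta)\}^{\,j}}{\epsilon^{\,j+1}}\right).$$

A mechanism with access to rows can truncate, as in [7]. It discards every row that shares a key with another row in the same column of its table, and then evaluates the query.

Suppose each table has at most $\kappa$ key columns. One change affects whether at most $2\kappa$ other rows are discarded, and each retained row lies in at most $m$ matches. Laplace noise of scale $2m(\kappa+1)/\epsilon$ therefore gives $(\epsilon,0)$-differential privacy on all databases. On $\pi$ nothing is discarded, so the error is $O(\kappa/\epsilon)$.

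For a fixed query, working from the answer to the unmodified query thus costs a factor of $\Omega(K^j)$ on this pattern.

### 5.5 Limitations

The hidden constants grow quickly with the number of joins, and we have not evaluated TAUT experimentally. The lower bounds need large tables, and public sizes may allow less noise on small ones. We treat all tables as private and assume no enforced key constraints. We claim an efficient algorithm only for the metric view.

## 6. Related Work

The closest optimality result is that of Dong and Yi [4], described in Section 2.1. Their lower bound covers all mechanisms, but it lets the hard database move within a neighborhood and treats one count at constant $\epsilon$. Theorems 5 and 6 keep the metrics or the key pattern fixed and are tight in $d$, $\epsilon$ and $\delta$ together. Section 5.4 shows that such bounds are false without a restriction on the view.

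Cummings et al. [19] list the dependence of smooth sensitivity on dimension as an open problem. Theorems 3 and 6 settle it for join histograms under the key view. Qiu et al. [20] give a smooth sensitivity mechanism for vector queries under Rényi differential privacy.

Products of maximum degrees are standard in pessimistic cardinality estimation [13]. For degree constraints conditioned on single attributes, Abo Khamis et al. [14] show that product constructions attain the polymatroid bound. Im et al. [15] compute that bound by a linear program of polynomial size. The database in Theorem 1 is a construction of this kind. What Theorem 1 adds is that, in our setting, one arborescence is optimal and no fractional combination is needed.

The ingredients of TAUT are known. Smoothing is due to Nissim et al. [2]. Ghazi et al. [11] privatize residual sensitivity with a random multiplicative factor, and Bun and Steinke [12] use Laplace noise with a log-normal scale. Our main contribution is the pair of matching lower bounds.

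Mechanisms that see only the true answer are called *oblivious* by Ghosh et al. [17], and our views extend that notion with metadata. Lemma 3 combines Assouad's method with packing arguments in the style of Hardt and Talwar [16]. The use of Ramsey's theorem to make an algorithm ignore particular values follows Alon et al. [18].

McSherry [21] has raised objections to the privacy claims of FLEX, and the smoothing parameter for vector outputs in [2] already depends on the dimension. In Theorem 4 we claim only the quantitative counterexample.

## 7. Conclusion

Given the exact answer and the maximum frequencies, the least possible error per bin is $\Theta(B(f+K)/\epsilon)$, where $K=\min\{d,\ln(1/\delta)\}/\epsilon$. Elastic sensitivity has the right general form, a product of inflated frequencies. Reaching the optimum takes a separate tree for each root, the right amount of smoothing, and a hidden noise scale. The remaining factor $K^j$ on one-to-one joins belongs to the design itself, and no statistics about the join keys can remove it.
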